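\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e}}}
\newcommand{\da}{\mathsf{a}}
\newcommand{\ach}{\mathsf{a}_{ch}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Stability Thresholds for the Plain, Offset and Scaled Min-Sum Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhattad, Rathi and Urbanke proved that the stability condition of belief propagation suffices for local stability under min-sum (MS) decoding, and asked whether it is also necessary. We study this question for LDPC ensembles with finitely many degrees, all at least two, on binary-input memoryless symmetric channels other than erasure channels.

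First, we show that if the condition is strictly violated, then density evolution has an error floor from \emph{every} initial density other than the error-free one. The lower bound on the floor does not depend on the initial density. We prove both directions also for the offset MS decoder, with an explicit Chernoff constant in place of the Bhattacharyya constant.

Second, we treat the decoder whose check outputs are divided by $\alpha>1$, assuming that the channel log-likelihood ratio has finite mean. Here the threshold does not depend on the channel. The decoder is stable if $\lambda'(0)\rho'(1)<1$ and $\alpha<g$, and unstable if either inequality is strictly reversed, where $g$ is the slowest growth rate of a deviation in the computation tree. The constraint $\lambda'(0)\rho'(1)<1$, used earlier in code design, is not sufficient by itself. We give a counterexample at $\alpha=1.25$ and a linear constraint that is sufficient. The cases of equality are left open.
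\end{abstract}

\section{Introduction}
The min-sum (MS) decoder replaces the check node rule of belief propagation (BP) by a product of signs and a minimum of magnitudes. It finds the most likely codeword on a tree \cite{Wiberg}, and it is cheap to implement. In practice it is usually run with one of the two corrections studied in \cite{Chen}: the check outputs are divided by a constant $\alpha>1$, or their magnitudes are reduced by an offset $\beta>0$. For each of these decoders a designer needs to know whether density evolution, once close to the error-free density, goes on to converge to it.

For BP the answer is given in \cite{RSU}. It depends on whether $B(\ach)\lambda'(0)\rho'(1)$ is below or above one, where $B(\ach)$ is the Bhattacharyya constant of the channel. In \cite[Lemma 1]{BRU}, Bhattad, Rathi and Urbanke proved that plain MS is stable when this product is below one. When it is above one, they showed by comparison with BP that density evolution fails if it is started from the channel density. They left open whether the error-free density is then locally unstable. For the scaled decoder they gave no stability theorem, and used the constraint $\lambda'(0)\rho'(1)<1$ in their code design.

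In \cite{KRI} this analysis is carried over to decoders with saturated messages, for which bit nodes of degree two destroy stability except on the erasure channel. In \cite{JP}, which builds on \cite{FK}, the scaled decoder on a regular code of bit degree $d_v$ is shown to be a contraction if $\alpha>d_v-1$. Refined corrections for irregular codes are designed numerically in \cite{Zhang,LS}. We know of no earlier stability threshold for unsaturated offset or scaled decoding of irregular ensembles.

We first answer the question of \cite{BRU}, apart from the case of equality. On a non-erasure channel, if the product exceeds one, every perturbation of the error-free density leads to an error floor, however small or asymmetric the perturbation is. The proof makes no comparison with BP, and it also gives the threshold for every offset.

Does scaling merely shift this threshold? It turns out to change its nature. Scaling shrinks all messages by the factor $\alpha$ in each iteration, and the additions at the bit nodes have to make up for this. We show that the largest factor they can make up for is a number $g$ that depends only on the degree distributions. For non-erasure channels whose log-likelihood ratio has finite mean, this determines stability outside the boundary cases. The number $g$ can be arbitrarily close to one while $\lambda'(0)\rho'(1)$ stays fixed in $(0,1)$. For ensembles with bit nodes of degree two we also find the exact exponential rate of convergence inside both stability regions. In the scaled case this requires an initial density with finite absolute mean.

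Several of our tools are borrowed. Deviations were introduced in \cite{Wiberg}, and exponential moments of their weighted costs are used in \cite{ADS}. The check node bound of Lemma~\ref{lem:check} extends the one in \cite{BRU}. Lemma~\ref{lem:err} is a quantitative form of an argument in \cite[Lemma 13]{KRI}. Lemma~\ref{lem:block} adapts the usual block argument for branching random walks \cite{Biggins}. The growth of BP messages in left-regular ensembles is studied in \cite{BS}, and related random recursions of sums and minima in \cite{AC,Johnson}.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:plain} and~\ref{sec:scaled} treat the decoders without and with scaling. Section~\ref{sec:opt} draws the consequences for degree optimization, and Section~\ref{sec:concl} lists open questions. The supporting lemmas are proved in the Appendix.

\section{Definitions and Preliminaries}\label{sec:prelim}
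The degree distributions, in the edge perspective, are polynomials $\lambda(x)=\sum_{i\ge2}\lambda_ix^{i-1}$ and $\rho(x)=\sum_{i\ge2}\rho_ix^{i-1}$. The smallest bit degree is denoted by $d+1$. We write
\[
r=\rho'(1),\qquad \mu=\lambda'(0)\rho'(1)=\lambda_2r,\qquad h(p)=1-\rho(1-p).
\]
On $[0,1]$ the function $h$ is increasing, $p\le h(p)\le rp$, and $h(p)/p\to r$ as $p\to0$.

A \emph{density} is any probability distribution on $(-\infty,+\infty]$. The point mass at $x$ is $\delta_x$. If $X$ has density $\da$ and $s>0$, we set
\[
B_s(\da)=\E e^{-sX},\qquad B(\da)=B_{1/2}(\da),\qquad \Pe(\da)=\PP(X<0)+\tfrac12\PP(X=0).
\]
Then $\Pe(\da)\le B_s(\da)$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
B_{qs}(\da)\le B_s(\da)^q,\qquad 0<q\le1.
\end{equation}

The all-zero codeword is sent over a binary-input memoryless symmetric (BMS) channel. The log-likelihood ratio $L$ has density $\ach$ and satisfies $\PP(-L\in dx)=e^{-x}\,\PP(L\in dx)$ on the real line. Hence $B_s(\ach)\le1$ for $0<s\le1$, and the convex function $s\mapsto B_s(\ach)$ is symmetric about $1/2$ on $(0,1)$. We call the channel \emph{non-erasure} if $\PP(L<0)>0$. This excludes exactly the erasure channels, including the perfect and the useless one.

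The decoder has parameters $\alpha\ge1$ and $\beta\ge0$. A check node with inputs $x_1,\dots,x_k$ sends
\[
\phi\Big(\prod_j\sgn(x_j)\cdot\min_j|x_j|\Big),\qquad \phi(x)=\sgn(x)\max\{|x|/\alpha-\beta,\,0\}.
\]
A bit node sends the sum of its channel value and its inputs. Plain MS is the case $\alpha=1$, $\beta=0$.

Density evolution \cite{RU} is described by the following random tree. The root is a bit node. Independently, each bit node has $i-1$ child checks with probability $\lambda_i$, and each check has $i-1$ child bits with probability $\rho_i$. Levels count generations of bit nodes, the root being on level $0$. Give the nodes of level $t$ independent messages of density $\da_0$, give the bit nodes $v$ above them independent channel values $L_v$, and pass messages upwards. The root sends a message $X_t$, whose density is $\da_t$. The actual decoder corresponds to $\da_0=\ach$, but we allow any $\da_0$. We put
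\[
F_t(x)=\PP(|X_t|\le x).
\]
As in \cite{BRU}, the decoder is \emph{stable} if there is $\xi>0$ such that $B(\da_0)\le\xi$ implies $B(\da_t)\to0$. An \emph{error floor} means that $\liminf_t\Pe(\da_t)>0$.

A \emph{deviation} $T$ of depth $n\le\infty$ is obtained by selecting the root and then, for every selected bit node on a level less than $n$, exactly one child of each of its child checks. The set of selected nodes on level $k$ is $T_k$. Its size is nondecreasing in $k$. The \emph{growth number} of $(\lambda,\rho)$ is
\[
g=\inf\Big\{\gamma\ge1:\ \PP\big(\text{some infinite deviation has }\textstyle\sup_k\gamma^{-k}|T_k|<\infty\big)>0\Big\}.
\]
It is finite and at least $d$. If all bit nodes have degree $d_v$, then $g=d_v-1$. If $\mu>1$, then $g=1$. Indeed, the bit nodes of degree two then form a supercritical branching process, and an infinite path of such nodes is a deviation with $|T_k|=1$.

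\section{Stability Condition for the Plain and Offset Decoders}\label{sec:plain}
In this section $\alpha=1$. The channel enters through the constant
\[
\theta=\inf_{0<s\le1/2}e^{s\beta}B_s(\ach).
\]
We have $\theta\ge B(\ach)$, with equality for $\beta=0$. On the binary-input Gaussian channel with $m=\E L$, one finds $\theta=\exp(-(m-\beta)^2/4m)$ for $\beta\le m$.

\begin{theorem}\label{thm:plain}
Let $\alpha=1$ and $\beta\ge0$.
\begin{enumerate}
\item[(a)] If $\mu\theta<1$, the decoder is stable.
\item[(b)] If $\mu\theta>1$ and the channel is non-erasure, there is $p_*=p_*(\lambda,\rho,\beta,\ach)>0$ such that
\[
\liminf_{t\to\infty}\Pe(\da_t)\ge p_*\qquad\text{for every }\da_0\ne\delta_\infty .
\]
\item[(c)] If $0<\mu\theta<1$, the channel is non-erasure, $\da_0\ne\delta_\infty$ and $B(\da_t)\to0$, then $\Pe(\da_t)^{1/t}\to\mu\theta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) For each $s\in(0,1/2]$, Lemma~\ref{lem:check} in the Appendix gives, as $B_s(\da_t)\to0$,
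\begin{equation}\label{eq:lin}
B_s(\da_{t+1})\le\big(\mu e^{s\beta}B_s(\ach)+O(B_s(\da_t))\big)B_s(\da_t).
\end{equation}
Choose $s$ with $\mu e^{s\beta}B_s(\ach)<1$. By \eqref{eq:jensen}, $B(\da_0)\le\xi$ implies $B_s(\da_0)\le\xi^{2s}$. So for small $\xi$ the sequence $B_s(\da_t)$ decreases to zero.

To return to $B$, note that $e^{-\phi(x)/2}\le e^{-x/2}+e^{s\beta}e^{-sx}$. The first term covers $x\le0$ and the second covers $x>0$. Lemma~\ref{lem:check} therefore gives
\[
B(\da_{t+1})\le B(\ach)\,\lambda\big(r\,[B(\da_t)+e^{s\beta}B_s(\da_t)]\big).
\]
Since $\mu B(\ach)<1$, there are $\kappa\in(0,1)$ and $z>0$ with $B(\ach)\lambda(ry)\le\kappa y$ for $0\le y\le2z$. Take $\xi\le z$ with $e^{s\beta}\xi^{2s}\le(1-\kappa)z$. By induction $B(\da_t)\le z$ for all $t$, and $B(\da_{t+1})\le\kappa B(\da_t)+o(1)$. Hence $B(\da_t)\to0$.

(b) Here $\lambda_2>0$, so $d=1$ and Lemma~\ref{lem:err} applies. Let $\ell$ be its constant. Since $\da_0\ne\delta_\infty$, we have $F_0(M)>0$ for some $M$. By \eqref{eq:down}, $F_t(\ell)>0$ for all large $t$.

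For any $0<\eta<\mu\theta$, Lemma~\ref{lem:block} provides $n$, $x_0\ge\ell$ and $p_0>0$, none depending on $\da_0$, with
\begin{equation}\label{eq:block}
F_{t+n}(x_0)\ge\eta^n\min\{F_t(x_0),p_0\}\qquad\text{for all }t.
\end{equation}
Take $\eta>1$. Along each residue class modulo $n$, the value $F_t(x_0)$ becomes positive, grows geometrically until it reaches $p_0$, and then stays at least $p_0$. Thus $F_t(x_0)\ge p_0$ for all large $t$. Now \eqref{eq:err} with $M=x_0$ gives the claim.

(c) As in (b), $F_t(x_0)>0$ for large $t$. Iterating \eqref{eq:block} with $\eta<\mu\theta<1$ and applying \eqref{eq:err} gives $\liminf\Pe(\da_t)^{1/t}\ge\eta$. In the other direction, $B_s(\da_t)\to0$ for every $s\in(0,1/2]$ by \eqref{eq:jensen}. So \eqref{eq:lin} gives $\limsup\Pe(\da_t)^{1/t}\le\mu e^{s\beta}B_s(\ach)$. Let $\eta\uparrow\mu\theta$ and take the infimum over $s$.
\end{IEEEproof}

For $\beta=0$, part (a) is the sufficient condition of \cite{BRU}, and part (b) is the converse asked for there. It applies, for example, to $\da_0=\delta_M$ with $M>0$, which has no errors and whose Bhattacharyya constant $e^{-M/2}$ is as small as we please.

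On an erasure channel $\theta$ is the erasure probability, and $F_{t+1}(x)\ge\theta\lambda_2h(F_t(x))$. So $\mu\theta>1$ implies instability there as well. However, for $\beta=0$ the start $\delta_M$ then never produces an error. This is why (b) excludes these channels.

\section{Stability Condition for the Scaled Decoder}\label{sec:scaled}
For $\alpha>1$, Lemma~\ref{lem:check} bounds $B_s(\da_{t+1})$ in terms of $B_{s/\alpha}(\da_t)$, so the recursion no longer closes at one value of $s$. We therefore let $s$ decrease with $t$, at a rate matched to the growth of the messages.

\begin{theorem}\label{thm:scaled}
Let $\alpha>1$ and $\beta\ge0$.
\begin{enumerate}
\item[(a)] If $\mu<1$ and $\alpha<g$, the decoder is stable on every BMS channel, with a constant $\xi$ that does not depend on the channel.
\end{enumerate}
For the remaining parts assume that the channel is non-erasure, $\E|L|<\infty$ and $\E|X_0|<\infty$.
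\begin{enumerate}
\item[(b)] If $\alpha>g$, which is always the case when $\mu>1$, then $\liminf_t\Pe(\da_t)\ge p_*$ for a constant $p_*>0$ that does not depend on $\da_0$. In particular the decoder is not stable.
\item[(c)] If $0<\mu<1$, $\alpha<g$ and $B(\da_t)\to0$, then
\[
\lim_{t\to\infty}\Pe(\da_t)^{1/t}=\mu^{\,1-\ln\alpha/\ln g}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Fix $\gamma\in(\alpha,g)$ and $\mu_1\in(\mu,1)$. Choose $y_1>0$ with $\lambda(ry)\le\mu_1y$ on $[0,y_1]$. Put $c_\beta=\exp(\frac\beta2\sum_{j\ge0}\alpha^{-j})$, and take $\epsilon\in(0,1)$ so small that $c_\beta\epsilon^{1/\gamma}\le y_1$ and Lemma~\ref{lem:fast} applies. That lemma provides $\sigma$ and $\xi$, independent of the channel, such that $B(\da_0)\le\xi$ implies
\[
B_{s_t}(\da_t)\le\epsilon\quad\text{for all }t,\qquad s_t=\sigma(\alpha/\gamma)^t .
\]
Given a large $t$, let $k$ be the least integer with $\gamma^ks_t\ge1/2$. Then $k=(1-\ln\alpha/\ln\gamma)t+O(1)$, so $1\le k\le t$. The ratio of $\alpha^{-k}/2$ to $s_{t-k}$ is $1/(2\gamma^ks_t)\in(1/\gamma,1]$. By \eqref{eq:jensen},
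\[
B_{\alpha^{-k}/2}(\da_{t-k})\le\epsilon^{1/\gamma}.
\]
Apply Lemma~\ref{lem:check} with $s=\alpha^{-j}/2$ for $j=k-1,\dots,0$. The argument of $\lambda$ never exceeds $rc_\beta\epsilon^{1/\gamma}\le ry_1$, so each step multiplies the bound by at most $\mu_1e^{s\beta}$. Hence
\begin{equation}\label{eq:upper}
B(\da_t)\le y_1\mu_1^{\,k}=\mu_1^{\,(1-\ln\alpha/\ln\gamma)t+O(1)}\longrightarrow0 .
\end{equation}

(b) Take $\gamma\in(g,\alpha)$ and the constants $A,\delta$ of Lemma~\ref{lem:slow}. Put $M=1+2A\,\E|L|/(1-\gamma/\alpha)$. That lemma gives $F_t(M)\ge\delta$ for all large $t$. Since $d\le g<\alpha$, Lemma~\ref{lem:err} applies, and \eqref{eq:err} gives the floor. The initial densities $\delta_x$ with $x$ large show instability.

(c) For any $\gamma$ and $\mu_1$ as in (a), we may restart the recursion at a time when $B(\da_t)\le\xi$ and use \eqref{eq:upper}. Letting $\gamma\uparrow g$ and $\mu_1\downarrow\mu$ gives the upper bound.

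For the lower bound take $\gamma>g$ and $0<\mu_1<\mu$. Since $\gamma>\alpha$, Lemma~\ref{lem:slow} gives $c,\delta>0$ with $F_t(c(\gamma/\alpha)^t)\ge\delta$ for all $t$. Considering only a root of degree two, we have for $A_1,x\ge0$
\[
F_{t+1}(A_1+x/\alpha)\ge\lambda_2\,\PP(|L|\le A_1)\,h(F_t(x)).
\]
Choose $A_1$ large and $p_1\in(0,\delta]$ small, so that the right side is at least $\mu_1\min\{F_t(x),p_1\}$. Apply this inequality $k=\lceil(1-\ln\alpha/\ln\gamma)t\rceil$ times, starting at time $t-k$. As $\alpha^{-k}(\gamma/\alpha)^{t-k}\le1$, we obtain
\[
F_t\Big(\frac{A_1\alpha}{\alpha-1}+c\Big)\ge p_1\mu_1^{\,k}.
\]
Use \eqref{eq:err} with $d=1$, and let $\gamma\downarrow g$ and $\mu_1\uparrow\mu$.
\end{IEEEproof}

The theorem also covers the actual decoder, $\da_0=\ach$. Under the conditions of (a), density evolution succeeds on every channel with $B(\ach)\le\xi$. If $\alpha>g$, it fails on the binary symmetric and Gaussian channels at every positive noise level. By (c), a better channel does not improve the rate of convergence, and the exponent vanishes as $\alpha\uparrow g$.

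\section{Consequences for Degree Optimization}\label{sec:opt}
To use Theorem~\ref{thm:scaled} in code design we need bounds on $g$. Put $f_2(q)=h(\lambda_2q)$ and $f_3(q)=h(\lambda_2q+\lambda_3q^2)$, and let $f_2^{\circ m}$ be the $m$-fold iterate of $f_2$.

\begin{theorem}\label{thm:g}
The growth number has the following properties.
\begin{enumerate}
\item[(a)] Let $\gamma\ge1$. Then $g\ge\gamma$ if, for some $s>0$,
\begin{equation}\label{eq:lp}
\rho'(1)\sum_i\lambda_i\,\frac{\big(\gamma^s\,\Gamma(s+1)\big)^{i-1}}{\Gamma\big((i-1)s+1\big)}\le1 .
\end{equation}
\item[(b)] If $f_3(f_2^{\circ m}(q))\ge q$ for some $q\in(0,1]$ and some integer $m\ge0$, then $g\le2^{1/(m+1)}$.
\item[(c)] Fix $\mu\in(0,1)$. Along any sequence of pairs with $\rho(x)=x^K$, $\lambda_2=\mu/K$, $\lambda_3$ bounded away from zero and $K\to\infty$,
\[
\ln g=(1+o(1))\,\frac{\ln4\cdot\ln(1/\mu)}{\ln K}.
\]
\end{enumerate}
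\end{theorem}

\begin{IEEEproof}
(a) Let $Z_t$ be the minimum of $|T_t|$ over deviations of depth $t$. Let $Y_t$ be the minimum of the corresponding quantities over the children of a check node. At a root of degree $i$, the variable $Z_{t+1}$ is a sum of $i-1$ independent copies of $Y_t$. We claim that $\PP(Y_t\le\gamma^ty)\le y^s$ for all $y\ge0$.

The claim holds for $Y_0=1$. If it holds at $t$, then $Y_t/\gamma^t$ stochastically dominates the law with density $sx^{s-1}$ on $[0,1]$. By Dirichlet's integral, a sum of $j$ independent copies of $Y_t/\gamma^t$ is at most $w$ with probability at most
\[
\int_{x_1,\dots,x_j\ge0,\ \sum x_l\le w}\ \prod_{l=1}^j sx_l^{s-1}\,dx=\frac{\Gamma(s+1)^j}{\Gamma(js+1)}\,w^{js}.
\]
For $w=\gamma y$ with $y\le1$ we have $w^{js}\le\gamma^{js}y^s$. A union bound over the children of a check, together with \eqref{eq:lp}, gives the claim at $t+1$. For $y>1$ it is trivial.

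It follows that $\PP(Z_t\le A\gamma_1^t)\le\PP(Y_t\le A\gamma_1^t)\to0$ for all $A$ and all $\gamma_1<\gamma$. Hence $g\ge\gamma$.

(b) Call a deviation \emph{thin} if all its nodes above its last level have degree two, except that degree three is also allowed on levels divisible by $m+1$. Let $q_j$ be the probability that a check has a child which is the root of a thin deviation of depth $j(m+1)$. Then $q_0=1$ and $q_{j+1}=f_3(f_2^{\circ m}(q_j))$. By monotonicity $q_j\ge q$ for all $j$.

So with probability at least $q/r$ the root has thin deviations of all depths. By K\"onig's lemma it then has an infinite one, and this satisfies $|T_k|\le2^{\lceil k/(m+1)\rceil}$.

(c) We have $h(p)\ge1-e^{-Kp}\ge Kp/(1+Kp)$. Thus $1/f_2(q)\le1+1/(\mu q)$, and iteration gives $f_2^{\circ m}(1/2)\ge c\mu^m$ with $c=(1-\mu)/(2-\mu)$. Also $f_3(y)\ge1/2$ whenever $K\lambda_3y^2\ge1$. So (b) applies with $q=1/2$ and the largest $m$ such that $K\lambda_3c^2\mu^{2m}\ge1$. This $m$ is asymptotic to $\ln K/(2\ln(1/\mu))$, which gives the upper bound.

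For the lower bound, keep only two child checks at each bit node of degree above three. Every deviation restricts to a deviation of the pruned tree, so pruning does not increase $g$. For the pruned ensemble and an integer $s$, the left side of \eqref{eq:lp} is at most $\mu\gamma^s+K\gamma^{2s}/\binom{2s}{s}$. Take $s=\lceil\log_4(K\ln^2K)\rceil$. Since $\binom{2s}{s}\ge4^s/(2s+1)$, we have $K/\binom{2s}{s}\to0$. Therefore, for each fixed $\mu_1\in(\mu,1)$ and all large $K$, condition \eqref{eq:lp} holds with $\gamma^s=1/\mu_1$. This gives $\ln g\ge\ln(1/\mu_1)/s$, and we let $\mu_1\downarrow\mu$.
\end{IEEEproof}

If \eqref{eq:lp} holds strictly at $\gamma=\alpha>1$, then $\mu<1$ and $\alpha<g$, so the scaled decoder is stable. For fixed $s$ this constraint is linear in $\lambda$ given $\rho$, and linear in $\rho$ given $\lambda$. It can therefore replace $\mu<1$ in the alternating linear programs of \cite{BRU}. By part (c) some replacement is needed for every $\alpha>1$. For the factor used in \cite{BRU}, the need already arises at small degrees.

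\begin{corollary}
Let $\lambda(x)=0.1x+0.9x^2$ and $\rho(x)=x^9$, so that the design rate is $5/7$ and $\lambda'(0)\rho'(1)=0.9$. Started from $\ach$, the scaled decoder with $\alpha=1.25$ has an error floor on every binary symmetric channel with crossover probability in $(0,1/2)$, and on every Gaussian channel with positive noise variance. Plain MS succeeds whenever $B(\ach)$ is small enough.
\end{corollary}

\begin{IEEEproof}
Direct evaluation gives
\[
f_2(0.275)>0.221,\quad f_2(0.221)>0.182,\quad f_2(0.182)>0.152,\quad f_3(0.152)>0.28 .
\]
By Theorem~\ref{thm:g}(b), $g\le2^{1/4}<1.25$, and Theorem~\ref{thm:scaled}(b) applies. For plain MS, Lemma~\ref{lem:check} gives $B(\da_{t+1})\le\lambda(9B(\da_t))$, and the right side has slope $0.9$ at zero.
\end{IEEEproof}

Degree-dependent scaling, as proposed in \cite{Zhang}, can remove this obstruction. Let $1<\alpha<2$ and $\beta=0$, and leave unscaled the messages that enter bit nodes of degree two. The proof of Lemma~\ref{lem:check} and \eqref{eq:jensen} then give
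\[
B(\da_{t+1})\le B(\ach)\Big(\mu B(\da_t)+\sum_{i\ge3}\lambda_i\big(rB(\da_t)\big)^{(i-1)/\alpha}\Big).
\]
All exponents in the sum exceed one, so $\mu B(\ach)<1$ is again sufficient for stability.

\section{Conclusion}\label{sec:concl}
Without scaling, the stability threshold is $\mu\theta=1$. Above it, on a non-erasure channel, no initial density other than $\delta_\infty$ is attracted to $\delta_\infty$. With scaling, on non-erasure channels with $\E|L|<\infty$, stability is governed by the two conditions $\mu<1$ and $\alpha<g$, neither of which involves the channel.

We have not decided the boundary cases. These are $\mu\theta=1$ for $\alpha=1$ and, for $\alpha>1$, the case $\alpha=g$ and the case $\mu=1$ with $\alpha<g$. The converse for the scaled decoder does not cover channels with $\E|L|=\infty$. It would also be useful to have a formula for $g$ at finite degrees.

\appendix
\begin{lemma}\label{lem:check}
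The output of a check node with inputs $x_j$ is at least $\phi(\min_jx_j)\ge\alpha^{-1}\min_jx_j-\beta$. For $0<s\le1$,
\[
B_s(\da_{t+1})\le B_s(\ach)\,\lambda\big(r\,\E e^{-s\phi(X_t)}\big)\le B_s(\ach)\,\lambda\big(re^{s\beta}B_{s/\alpha}(\da_t)\big).
\]
\end{lemma}

\begin{IEEEproof}
If no input is negative, the argument of $\phi$ in the check rule equals $\min_jx_j$. Otherwise it is at least $-\min_j|x_j|\ge\min_jx_j$. The function $\phi$ is nondecreasing and $\phi(x)\ge x/\alpha-\beta$, which proves the first claim. Hence the output $C$ satisfies $e^{-sC}\le\sum_je^{-s\phi(x_j)}$. Take expectations and use $B_s(\da_{t+1})=B_s(\ach)\lambda(\E e^{-sC})$.
\end{IEEEproof}

The next lemma shows that messages of bounded magnitude lead to errors.

\begin{lemma}\label{lem:err}
Let the channel be non-erasure and let $d\le\alpha$. There are $u,\ell,c>0$ such that, for all $\da_0$, $t$ and $x\ge0$,
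\begin{equation}\label{eq:down}
F_{t+1}(\max\{x-u,\ell\})\ge c\,F_t(x)^d .
\end{equation}
For every $M\ge0$ there are an integer $m$ and $c_M>0$ such that, for all $\da_0$ and $t$,
\begin{equation}\label{eq:err}
\Pe(\da_{t+m})\ge c_M\,F_t(M)^{d^m}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $u>0$ with $\PP(-L>u)>0$, and let $\ell$ be a median of $-L$ given $-L>u$. The events $\{u<-L\le\ell\}$ and $\{L\le-\ell\}$ have positive probability. By symmetry so does $\{u<L\le\ell\}$. Let $c$ be $\lambda_{d+1}$ times the least of these three probabilities.

With probability at least $\lambda_{d+1}F_t(x)^d$, the root at time $t+1$ has $d$ inputs, each of magnitude at most $x/\alpha$. Their sum $S$ then satisfies $|S|\le x$. The channel value $L$ is independent of the inputs. If $u<|L|\le\ell$ and $LS\le0$, then $|L+S|\le\max\{x-u,\ell\}$. This proves \eqref{eq:down}.

If $|S|\le\ell$ and $L\le-\ell$, then $L+S\le0$. So $\Pe(\da_{t+1})\ge\frac c2F_t(\ell)^d$. To get \eqref{eq:err}, apply \eqref{eq:down} $\lfloor M/u\rfloor+1$ times and then use this bound.
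\end{IEEEproof}

In the following proof we use Chernoff's theorem \cite{Chernoff}: if $U_1,U_2,\dots$ are bounded, independent and identically distributed, then $\PP(U_1+\dots+U_n\le0)^{1/n}\to\inf_{s\ge0}\E e^{-sU_1}$.

\begin{lemma}\label{lem:block}
Let $\alpha=1$, let the channel be non-erasure, and let $0<\eta<\mu\theta$. There are $n\ge1$, $x_0\ge\ell$ and $p_0>0$ such that \eqref{eq:block} holds for all $\da_0$.
\end{lemma}

\begin{IEEEproof}
For $A>0$ define the measure $\nu(\cdot)=\PP(L-\beta\in\cdot\,,\ |L|\le A)$, and put
\[
\theta_A=\inf_{s\ge0}\int e^{-sy}\nu(dy)=\inf_{s\ge0}e^{s\beta}\,\E[e^{-sL};|L|\le A].
\]
The last expectation is convex in $s$ and symmetric about $1/2$, so the infimum is attained in $[0,1/2]$. On this interval the functions increase with $A$ to the continuous function $e^{s\beta}\E[e^{-sL};L<\infty]$. By Dini's theorem $\theta_A\to\theta$. Fix $A$ and $\mu_1<\mu$ with $\mu_1\theta_A>\eta$. Chernoff's theorem, applied to the normalization of $\nu$, gives an $n$ with
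\begin{equation}\label{eq:chernoff}
\mu_1^n\,\nu^{*n}((-\infty,0])\ge\eta^n .
\end{equation}

We now remove the signs of the messages from the problem. For $x\ge A$ and any real $c$,
\begin{equation}\label{eq:sign}
\PP(|L+c|\le x)\ge\PP(L+|c|\le x,\ |L|\le A).
\end{equation}
For $c\ge0$ this holds because $|L|\le A$ implies $L+c\ge-x$. For $c<0$ the same reasoning bounds the left side below by $\PP(-L+|c|\le x,\ |L|\le A)$. This is at least the right side, because given $|L|$ the value $L$ is at least as likely to be positive as negative.

For $y\ge0$, a check output has magnitude at most $y$ with probability $h(F_t(y+\beta))$. Applying \eqref{eq:sign} at a root of degree two, we get
\begin{equation}\label{eq:rec}
F_{t+1}(x)\ge\lambda_2\int h(F_t(x-y))\,\nu(dy),\qquad x\ge A .
\end{equation}

Choose $p_1\in(0,1]$ with $\lambda_2h(p)\ge\mu_1p$ on $[0,p_1]$. Put $p_0=p_1/\max\{1,\mu_1\}^n$, $x_0=\max\{\ell,nA\}$ and $p=\min\{F_t(x_0),p_0\}$. We claim that
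\[
F_{t+k}(x)\ge p\,\mu_1^k\,\nu^{*k}((-\infty,x-x_0])\qquad\text{for }0\le k\le n,\ x\ge kA .
\]
For $k=0$ this follows from the monotonicity of $F_t$. The right side never exceeds $p_1$, and $\nu$ is carried by $(-\infty,A]$. Hence \eqref{eq:rec} takes the claim from $k$ to $k+1$. Setting $k=n$ and $x=x_0$ and using \eqref{eq:chernoff} proves the lemma.
\end{IEEEproof}

The next lemma is the main step for the scaled decoder. The hypothesis $\gamma<g$ tells us only that each deviation is large on some level, and this level depends on the deviation. We stop each deviation at such a level and use the induction hypothesis there.

\begin{lemma}\label{lem:fast}
Let $\mu<1$ and $1<\alpha<\gamma<g$. For every sufficiently small $\epsilon>0$ there are $\sigma\in(0,1/2]$ and $\xi>0$, not depending on the channel, with the following property. If $B(\da_0)\le\xi$ and $s_t=\sigma(\alpha/\gamma)^t$, then $B_{s_t}(\da_t)\le\epsilon$ for all $t\ge0$.
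\end{lemma}

\begin{IEEEproof}
\emph{Counting deviations.} Since $\mu<1$, there is $z\in(0,1)$ with $\lambda(rz)\le z$. Let $N_k=\E\sum_Tz^{|T_k|}$, where the sum is over all deviations of depth $k$. Then $N_0=z$ and $N_{k+1}=\lambda(rN_k)$. Thus $N_k\le z<1$ for all $k$. Let $\epsilon\le z/4$.

\emph{Choice of constants.} Choose $A$ with $2^{-A}\le\epsilon/2$. Let $G_n$ be the event that every deviation of depth $n$ has a level $k\in\{1,\dots,n\}$ with $|T_k|\ge(A+k)\gamma^k$. These events increase with $n$. If all of them fail, K\"onig's lemma gives an infinite deviation with $|T_k|<(A+k)\gamma^k$ for all $k\ge1$. This has probability zero, because $\gamma<g$. Fix $n$ with
\[
\PP(G_n^c)\le\epsilon^2/4,\qquad \gamma^n\ge2 .
\]
Then fix $\sigma>0$ with $\sigma\alpha^n\le1/2$ and $e^{\sigma\alpha^nn\beta}\le2$.

For $t<n$, apply Lemma~\ref{lem:check} $t$ times, using $B_s(\ach)\le1$. This bounds $B_{s_t}(\da_t)$ by a fixed polynomial, without constant term, in $B_{s_t/\alpha^t}(\da_0)\le\xi^{2s_t/\alpha^t}$. So the assertion holds for all $t<n$ if $\xi$ is small enough.

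\emph{Induction step.} Let $t\ge n$, and assume the assertion at all earlier times. In the tree defining $X_t$, let $X_v$ be the message sent by the bit node $v$. For $1\le k\le n$ and a deviation $T$ of depth $k$, put
\[
W_k(T)=\sum_{j<k}\alpha^{-j}\sum_{v\in T_j}L_v+\alpha^{-k}\sum_{v\in T_k}X_v-k\beta|T_k| .
\]
Let $T^*$ be the deviation that selects at each check a child with the smallest message. Apply the first claim of Lemma~\ref{lem:check} along $T^*$. Down to level $k$ there are at most $k|T_k^*|$ checks, and each contributes an offset of at most $\beta$. Therefore, with $T^*$ cut at depth $k$,
\begin{equation}\label{eq:greedy}
X_t\ge W_k(T^*),\qquad 1\le k\le n .
\end{equation}

Condition on the shape of the tree down to level $k$, and fix a deviation $T$ of depth $k$. The variables $L_v$ and $X_v$ occurring in $W_k(T)$ are then independent, and each of these $X_v$ has density $\da_{t-k}$. Note that $\gamma^ks_t=\alpha^ks_{t-k}\le\sigma\alpha^n$. Consider the conditional expectation of $e^{-\gamma^ks_tW_k(T)}$. Each $L_v$ contributes a factor of at most one. Each $X_v$ contributes $B_{s_{t-k}}(\da_{t-k})\le\epsilon$. The offset term contributes at most $2^{|T_k|}$. So this expectation is at most $(2\epsilon)^{|T_k|}\le(z/2)^{|T_k|}$. Summing over $T$ and averaging over the shape, we get for every $m\ge0$
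\begin{equation}\label{eq:peierls}
\E\sum_{T:\,|T_k|\ge m}e^{-\gamma^ks_tW_k(T)}\le2^{-m}N_k\le2^{-m}.
\end{equation}

On $G_n$ the deviation $T^*$ has a level $k\le n$ with $|T^*_k|\ge(A+k)\gamma^k$. By \eqref{eq:greedy}, Jensen's inequality and \eqref{eq:peierls},
\[
\E[e^{-s_tX_t};G_n]\le\sum_{k=1}^n\E\Bigg[\Bigg(\sum_{T:\,|T_k|\ge(A+k)\gamma^k}e^{-\gamma^ks_tW_k(T)}\Bigg)^{\gamma^{-k}}\Bigg]\le\sum_{k=1}^n2^{-(A+k)}\le\frac\epsilon2 .
\]
Next, \eqref{eq:greedy} and \eqref{eq:peierls} with $k=n$ and $m=0$ give $\E e^{-\gamma^ns_tX_t}\le1$. As $\gamma^n\ge2$, also $\E e^{-2s_tX_t}\le1$. By the Cauchy--Schwarz inequality,
\[
\E[e^{-s_tX_t};G_n^c]\le\PP(G_n^c)^{1/2}\le\frac\epsilon2 .
\]
Adding the two bounds gives $B_{s_t}(\da_t)\le\epsilon$.
\end{IEEEproof}

Finally, a single slowly growing deviation limits the magnitude of the root message.

\begin{lemma}\label{lem:slow}
Let $\gamma>g$. There are $A,\delta>0$, depending only on $\gamma$, $\lambda$ and $\rho$, such that if $\E|L|$ and $\E|X_0|$ are finite, then $F_t(2AM_t)\ge\delta$ for all $t$, where
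\[
M_t=\E|L|\sum_{k<t}(\gamma/\alpha)^k+\E|X_0|\,(\gamma/\alpha)^t .
\]
\end{lemma}

\begin{IEEEproof}
By the definition of $g$ there are $A,\delta>0$ such that, with probability at least $2\delta$, some infinite deviation has $|T_k|\le A\gamma^k$ for all $k$. So with at least this probability there is a deviation of depth $t$ obeying these bounds. Choose one as a function of the shape of the tree down to level $t$.

The magnitude of a check output is at most $1/\alpha$ times that of any one of its inputs. Hence
\[
|X_t|\le\sum_{k<t}\alpha^{-k}\sum_{v\in T_k}|L_v|+\alpha^{-t}\sum_{v\in T_t}|X_v| .
\]
Given the shape, the right side has mean at most $AM_t$. By Markov's inequality it is at most $2AM_t$ with conditional probability at least $1/2$.
\end{IEEEproof}

\end{document}
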